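# Graded CTL Model Checking of Hierarchical Machines for Almost All Grades

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model Checking, Graded Temporal Logics, Hierarchical State Machines, Approximate Counting, Smoothed Analysis.

## Abstract

Graded-CTL asks for more than $k$ distinct paths where CTL asks for one. For a hierarchical state machine $\mathcal M$ with at most $d$ exits per component, Napoli and Parente check a formula $\varphi$ in time $|\mathcal M|\,2^{O(|\varphi|d\log k)}$, which is exponential in the number of digits of the largest grade $k$. We show that this dependence on $k$ can be reduced exponentially for almost all grades. We give a deterministic algorithm that is always correct. For every machine and every formula with $m$ graded *until* or *globally* operators, it runs in time

$$|\mathcal M|^3\cdot 2^{O(|\varphi|d)}\cdot\big(|\varphi|\,d\,\log k/\delta\big)^{O(md)}$$

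on all but a fraction $\delta$ of the choices of their grades in $\{1,\dots,k\}$. The same bound holds for all grades if a relative error $\delta$ in the grades is tolerated. The exact problem is NP-hard already for $d=1$ and $m=2$. Under the randomized Exponential Time Hypothesis, the factor $(\log k)^{O(md)}$ cannot be lowered to $(\log k)^{o(md)}$ while keeping a fixed polynomial in $|\mathcal M|$.

## 1. Introduction

A counterexample found by a model checker can be replayed as a test. A tester needs many of them, and so wants to know how many the model contains. Graded-CTL, introduced by Ferrante, Napoli and Parente [FNP08], puts this question into the logic: $E^{>k}\theta$ holds when more than $k$ distinct paths satisfy $\theta$. On an explicit Kripke structure, model checking takes a linear number of operations whatever the grades are. Related logics, also interpreted on explicit structures, are studied in [BMM12, AMR15].

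Large models are seldom explicit. In a Hierarchical State Machine (HSM) a vertex may stand for another machine, so that a small description can have exponentially many states. Alur and Yannakakis [AY01] check CTL on such a description in time $|\mathcal M|\,2^{O(|\varphi|d)}$, where $d$ bounds the number of exits of a component. Their result extends to Scope-dependent HSMs (SHSM) [LNPP08].

Napoli and Parente [NP11] brought the two notions together and obtained the bound $|\mathcal M|\,2^{O(|\varphi|d\log k)}$. They cite experiments on flat models [FMNPS10] as a sign that the new factor $\log k$ is harmless. We know of no published improvement of their bound. This paper determines to what extent their expectation can be proved.

The difficulty is visible in the formula $A\mathcal G(\mathit{fail}\rightarrow E^{>k}\mathcal F\,\mathit{safe})$, which requires more than $k$ ways to recover from any failure. For a failure inside a component, the answer depends on how many recoveries are available after each exit. These $d$ numbers vary with the chain of callers, and the algorithm of [NP11] makes one copy of the component for each of their $(k+2)^d$ relevant values.

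Our contribution is the following. Let $m\ge1$ be the number of *until* and *globally* operators with a positive grade, let $k\ge 2$ bound the grades, and put

$$T(\varepsilon)=|\mathcal M|^3\cdot 2^{O(|\varphi|d)}\cdot\big(|\varphi|\,d\,\log k/\varepsilon\big)^{O(md)},\tag{1}$$

where the hidden constants are absolute.

* In deterministic time $T(\varepsilon)$, an SHSM can be checked up to a relative error $\varepsilon$ in these $m$ grades (Theorem 2).
* An exact deterministic algorithm runs in time $T(\delta)$ on all but a fraction $\delta$ of the grade vectors in $\{1,\dots,k\}^m$. The machine and the rest of the formula are arbitrary (Theorem 3).
* With binary grades, the exact problem is NP-hard for one exit and a formula that is fixed up to two grades (Theorem 4). So the exceptional grades cannot be eliminated unless P = NP.
* Under the randomized Exponential Time Hypothesis (ETH), the exponent of $\log k$ in both upper bounds has the optimal order among algorithms with a fixed polynomial dependence on $|\mathcal M|$ (Theorem 5).

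Thus, for almost all grades, the factor $\log k$ in the exponent becomes $\log\log k+\log(|\varphi|d/\delta)$. The price is a cubic dependence on $|\mathcal M|$ in place of a linear one.

The natural approach is to round the counts. Rounding errors add up over the $h$ levels of the hierarchy, so this needs a precision of about $\varepsilon/h$ and puts $md$ into the exponent of $|\mathcal M|$. The same loss occurs when paths of an acyclic graph are counted under several budgets [MSW13]. In fact, a theorem of Wang [W24] implies that no method producing an ordinary labeled HSM can avoid it (Section 6).

We instead let a vertex expand into a *probability distribution* over copies of a machine. The distributions are stored as tables and are never sampled. Two ingredients make this work. The first is a system of approximate counters that stays accurate when an adversary who sees the counters may copy them and add them together. The second is a way of evaluating monotone recursions quantile by quantile, which needs no union bound over the exponentially many states.

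Several of the underlying tools are known. Approximate counters are due to Morris [M78]; see [C10] for the floating-point form, [ST16] for sums of counters, and [ABJ+22] for robustness under adaptive increments. Combining random variables at equal quantiles is the comonotone coupling [DDG+02], and finite quantile tables are used in dynamic programming in [DRBM18]. Raising the precision until the answer is certified is a method of smoothed analysis [ST04, BV06].

Sections 2 and 3 present the logic and the machines. Section 4 constructs the counters, Section 5 gives the algorithms, and Section 6 proves the lower bounds. Section 7 concludes.

## 2. Graded CTL

The formulas of graded-CTL over a set $AP$ of atomic propositions are

$$\varphi::=p\mid\neg\psi_1\mid\psi_1\wedge\psi_2\mid E^{>k}\mathcal X\psi_1\mid E^{>k}\mathcal G\psi_1\mid E^{>k}\psi_1\,\mathcal U\psi_2,$$

where $p\in AP$ and the *grade* $k\ge0$ is written in binary. We write $E$ for $E^{>0}$, and use $A$ and $\mathcal F$ as the usual abbreviations. The size $|\varphi|$ is the number of vertices of the syntax tree.

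In a Kripke structure, an *evidence* is defined for each path formula:

* for $\mathcal X\psi_1$, it is a path of two states whose second state satisfies $\psi_1$;
* for $\mathcal G\psi_1$, it is an infinite path of states satisfying $\psi_1$;
* for $\psi_1\mathcal U\psi_2$, it is a finite path whose last state satisfies $\psi_2$ and whose other states satisfy $\psi_1$.

Two paths are *distinct* if neither is a prefix of the other. Let $N_\theta(s)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of the finite sets of pairwise distinct evidences of $\theta$ starting at $s$. Then $s\models E^{>k}\theta$ iff $N_\theta(s)>k$.

We will use the equivalence

$$E^{>k}\mathcal G\psi\;\equiv\;E^{>k}\,\psi\,\mathcal U\,(E\mathcal G\psi).\tag{2}$$

Indeed, finitely many distinct infinite paths have distinct finite prefixes, and distinct evidences of the right-hand side extend to distinct evidences of the left-hand side.

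Next we express $N_\theta$ as a sum over paths whose terms are monotone in the subformulas. Write $x^+=\max(x,0)$, and let $[P]\in\{0,1\}$ be the truth value of $P$.

**Claim 1.** *Let $\theta=\psi_1\mathcal U\psi_2$. In any finite labeled graph, put*

$$g(s)=[s\models\psi_1]\cdot\big(\#\{\text{successors of }s\text{ satisfying }E\theta\}-1\big)^+.$$

*Then $(N_\theta(s)-1)^+=\sum_\pi g(\mathrm{last}(\pi))$, where $\pi$ ranges over the finite paths from $s$ in which every state, except possibly the last, satisfies $\psi_1$.*

*Proof.* Consider the tree of nonempty prefixes of evidences from $s$. A path $\pi$ in the sum contributes $0$ if it is outside the tree. If it is in the tree and has $c$ children, it contributes $(c-1)^+$. So both sides vanish if the tree is empty.

Otherwise, $N_\theta(s)$ is the supremum of the sizes of the antichains of the tree, since each member of an antichain extends to an evidence. Cut the tree at depth $n$. Its largest antichain is then its set of leaves, which has size $1+\sum(c-1)^+$, summed over the vertices of depth less than $n$. Now let $n\to\infty$. ∎

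**Varying the grades.** A *counting quantifier* is an occurrence of $E^{>k}$ with $k\ge1$ in front of $\mathcal G$ or $\mathcal U$. We number these occurrences $1,\dots,m$ and write $\varphi[\mathbf k]$ for the formula in which they have the positive grades $\mathbf k=(k_1,\dots,k_m)$. All other grades, including those of $\mathcal X$, stay fixed and will be handled exactly.

A counting quantifier is *positive* if it lies under an even number of negations, and *negative* otherwise. Since $N_\theta$ is monotone in the subformulas of $\theta$, raising a positive grade strengthens $\varphi$ and raising a negative grade weakens it.

An *$\varepsilon$-window* is a family of integer intervals $[\underline k_i,\overline k_i]$ such that

$$1\le\underline k_i\le\overline k_i\quad\text{and}\quad\overline k_i\ge(1+\varepsilon)(\underline k_i-1).$$

A window gives each subformula $\psi$ a strong version $\psi^-$ and a weak version $\psi^+$. We set $p^\pm=p$ and $(\neg\psi)^\pm=\neg(\psi^\mp)$, and every other operator passes the sign to its arguments. The $i$-th counting quantifier takes the grade $\overline k_i$ under the sign $-$, and $\underline k_i$ under the sign $+$. For every $\mathbf k$ in the window, $\psi^-$ implies $\psi[\mathbf k]$, and $\psi[\mathbf k]$ implies $\psi^+$.

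## 3. Scope-dependent Hierarchical State Machines

**Definition 1** ([LNPP08]). An SHSM is a tuple $\mathcal M=(M_1,\dots,M_h)$ of *machines*. Each $M_j$ has a finite set of vertices, labeled with subsets of $AP$ and divided into *nodes* and *boxes*. One node $in$ is initial, and some nodes are *exits*. Each box expands into a machine of index less than $j$. A *port* of $M_j$ is either a node, or a pair $(b,z)$ where $b$ is a box of $M_j$ and $z$ is an exit of its expansion. The *edges* of $M_j$ are pairs $(w,v)$ of a port and a vertex.

An HSM is an SHSM whose boxes have empty labels. We denote by $|\mathcal M|$ the size of the description, and by $d\ge1$ a bound on the number of exits of a machine.

**Semantics.** A *call* is a sequence $\alpha$ of boxes, the first in $M_h$ and each later one in the expansion of its predecessor. Let $M(\alpha)$ be the expansion of its last box, or $M_h$ if $\alpha$ is empty.

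A *position* is a pair $(\alpha,w)$ with $w$ a port of $M(\alpha)$. It is a *state* if $w$ is a node, and is *auxiliary* otherwise. For a vertex $v$ of $M(\alpha)$, let $\alpha\cdot v$ be the state $(\alpha,v)$ if $v$ is a node, and $(\alpha v,in)$ if $v$ is a box. The graph $H$ on the positions has the arcs

$$(\alpha,w)\to\alpha\cdot v\ \text{ for each edge }(w,v)\text{ of }M(\alpha),\qquad(\alpha b,z)\to(\alpha,(b,z))\ \text{ for each exit }z\text{ of }M(\alpha b).$$

The flat Kripke structure $\mathcal M^F$ is obtained from $H$ by bypassing the auxiliary positions. A state $(\alpha,u)$ carries the labels of $u$ and of all boxes in $\alpha$. We write $\mathcal M\models\varphi$ if $\varphi$ holds in $\mathcal M^F$ at the initial node of $M_h$.

A transition of $\mathcal M^F$ can arise in two ways only if $((b,z),b)$ is an edge and the expansion of $b$ has the edge $(z,in)$. We then delete the former edge, which leaves $\mathcal M^F$ unchanged. After this, the paths between states in $H$ and in $\mathcal M^F$ correspond bijectively, and the correspondence respects prefixes.

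The *region* of a call $\alpha$ consists of the positions whose call has $\alpha$ as a prefix. It can be entered only at $(\alpha,in)$, and left only from the states $(\alpha,z)$ with $z$ an exit.

## 4. Approximate Counters

Fix $d,h\ge1$, a power of two $K\ge2$, and $\varepsilon,\rho\in(0,1]$. Put $\lambda=1+\varepsilon/3$. An *update* is a pair $(A,c)$ of a $d\times d$ matrix and a vector, both with entries in $\{0,\dots,K\}$. A sequence of at most $h$ updates defines the vectors

$$x_0=0,\qquad x_t=\min(K,\,A_tx_{t-1}+c_t).$$

Minima and inequalities of vectors are taken coordinatewise. We construct a small probabilistic automaton that follows $x_t$ within a factor $\lambda$, even if each update is chosen after seeing its state.

One approximate counter per coordinate would not be enough. An adversary could duplicate a counter, increment both copies, keep the larger one, and repeat, thereby building up a bias. For this reason our coordinates share the counters that record their common history.

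Let $\Lambda$ be the least integer with $(3/2)^\Lambda>4K$, so that $\Lambda\ge\log_2K+4$ and $\Lambda\ge6$. Put $\gamma=\varepsilon/(4\Lambda^2)$. Let $1/\eta$ be the least power of two with

$$1/\eta\ \ge\ \max\{\,6d,\ 80\gamma^{-2}\ln(2d(h+1)\Lambda/\rho)\,\}.$$

**Registers.** A *register* holds an element of

$$\Gamma=\{a2^j: a,j\in\mathbb N,\ a<2/\eta\}.$$

To *add* an integer $a\ge0$ to a register with content $R$, we round $R+a$ to one of its two neighbors in $\Gamma$, at random and with expectation $R+a$. No rounding occurs if $R+a\in\Gamma$.

The neighbors differ by at most $\eta(R+a)$, and the lower one is at least $R$. Hence contents never decrease. The rounding error has absolute value at most $\eta(R+a)$ and variance at most $a\eta(R+a)$.

**The automaton.** A state is a rooted forest with leaves $1,\dots,d$, in which no vertex has exactly one child, together with a register at each vertex. Let $\tilde x_i$ be the sum of the contents on the branch from leaf $i$ to its root. The output is $\min(K,\tilde x)$. Initially there are $d$ isolated leaves with content $0$. An update $(A,c)$ is processed in three stages.

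1. Compute $\omega=A\tilde x+c$. Whenever $\omega_i>2K$, replace row $i$ of $A$ by zero and set $c_i=\omega_i=2K$.
2. Create a new leaf for each $i$. If some $j$ has $A_{ij}\ge1$ and $\tilde x_j>\omega_i/2$, then $j$ is unique and $A_{ij}=1$. In this case call $j$ the *source* of $i$, attach the new leaf below the old leaf $j$, and set $\ell_i=\omega_i-\tilde x_j$. Otherwise make the new leaf a root and set $\ell_i=\omega_i$. In both cases give the leaf a new register with content $0$, and add the *deposit* $\ell_i$ to it.
3. Delete the old vertices that have no new leaf below them. While some vertex has exactly one child, contract the two: add the smaller content to the other register and discard the first register.

An update makes at most $3d$ additions, and each rounding multiplies a branch sum by at most $1+\eta$. Since $(1+\eta)^{3d}<2$, all contents and branch sums, before and after rounding, are at most $4K$.

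Write $a\approx_\beta b$ for $e^{-\beta}b\le a\le e^\beta b$. The next claim is a heavy-light argument: an error is passed on only from a quantity to a much larger one, so it can be passed on only a few times.

**Claim 2.** *Consider a finite sequence of quantities $q$, each with a value $q^*$ and an estimate $\tilde q\in\{0,\dots,4K\}$. Suppose that*

$$q^*=c_q+\sum_{p<q}a_{qp}\,p^*,\qquad\tilde q\ \approx_\beta\ c_q+\sum_{p<q}a_{qp}\,\tilde p,$$

*with nonnegative coefficients, and that $\tilde p\le\frac23\tilde q$ whenever $a_{qp}>0$. Then $\tilde q\approx_{\Lambda\beta}q^*$ for all $q$.*

*Proof.* We show by induction along the sequence that $\tilde q<(3/2)^n$ implies $\tilde q\approx_{n\beta}q^*$, for every integer $n\ge0$. If $n=0$, then $\tilde q$, $c_q$ and all $\tilde p$ with $a_{qp}>0$ vanish, and so $q^*=0$. If $n\ge1$, these $\tilde p$ are less than $(3/2)^{n-1}$. The two right-hand sides therefore agree within a factor $e^{(n-1)\beta}$. ∎

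**Claim 3.** *The automaton has $(2d\log K\cdot\log(2h/\rho)/\varepsilon)^{O(d)}$ states. For every adversary that sees its states and chooses at most $h$ updates adaptively, with probability at least $1-\rho$ the output lies between $\lambda^{-1}x_t$ and $\lambda x_t$ at all times $t$.*

*Proof.* A forest has fewer than $2d$ vertices, and each content takes $O(\eta^{-1}\log K)$ values. This gives the number of states. We prove accuracy in four steps.

*(a) Single registers.* We use Freedman's inequality [F75]. If a martingale starts at $0$, has differences bounded by $B$ in absolute value, and has total conditional variance at most $V$, then it ever reaches absolute value $y$ with probability at most $2\exp(-y^2/(2V+2By))$.

At most $d(h+1)$ registers are created. Fix one by its time of creation and its leaf. Number all additions of the run, and let $a_n$ be the amount that the $n$-th addition gives to this register, which is $0$ if it concerns another register. This amount is determined before the $n$-th rounding. Let $S_n=a_1+\dots+a_n$, and let $R_n$ be the content, taken to be $0$ before creation and constant after the register is discarded. Then $R_n-S_n$ is a martingale.

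For $P\in\{1,2,4,\dots,8K\}$, stop this martingale just before the first $n$ with $S_n>P$ or $R_{n-1}+a_n>2P$. The stopped martingale has $B=2\eta P$ and $V=2\eta P^2$. It therefore reaches absolute value $\gamma P/4$ with probability at most $2\exp(-\gamma^2/(80\eta))$.

Suppose that $n$ is the first index with $|R_n-S_n|>\gamma S_n/2$. Then $1\le S_n\le2R_{n-1}+a_n\le8K$, so we can choose $P$ with $P/2<S_n\le P$. By minimality of $n$, we have $R_{i-1}+a_i\le2S_i\le2P$ for all $i\le n$. So the martingale for $P$ has not been stopped, and it exceeds $\gamma P/4$ in absolute value.

There are at most $\Lambda$ values of $P$. By a union bound, with probability at least $1-\rho$ every register satisfies $R_n\approx_\gamma S_n$ at all times. We assume this from now on.

*(b) Contractions.* The *mass* of a register is its deposit plus the masses of the registers it has absorbed. After absorbing a content $R$, a register holds at least $2R$, because $2R\in\Gamma$. Apply Claim 2 to the pairs (register, moment), with masses as values and contents as estimates. It shows that each content is within a factor $e^{\Lambda\gamma}$ of its mass.

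Let $\bar x_{i,t}$ be the total mass on the branch of leaf $i$ at time $t$. Then

$$\tilde x_{i,t}\approx_{\Lambda\gamma}\bar x_{i,t}.\tag{3}$$

*(c) Deposits.* Let $\hat x_t$ be the result of applying the updates, as modified in stage 1, exactly and without truncation. Fix $(i,t)$ with $t\ge1$. Follow the sources backwards through $i_t=i,i_{t-1},\dots,i_{t_0}$, where $i_{t_0}$ has no source. Then $\bar x_{i,t}$ is the sum of the deposits along this chain:

$$\bar x_{i,t}=\sum_{s=t_0}^{t}\Big((c_s)_{i_s}+\sum_j(A_s)_{i_sj}\,\tilde x_{j,s-1}\Big),$$

where the inner sum omits the source of $i_s$. The same expression with $\hat x$ in place of $\tilde x$ equals $\hat x_{i,t}$.

A term $\tilde x_{j,s-1}$ with a nonzero coefficient is at most $\omega/2$, where $\omega$ is the value of $\omega_{i_s}$ at time $s$. Now $\omega$ is the deposit of $i_s$ plus the branch sum of its source, if there is one. By (3),

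$$\omega\le e^{\Lambda\gamma}\bar x_{i_s,s}\le e^{\Lambda\gamma}\bar x_{i,t}\le e^{2\Lambda\gamma}\tilde x_{i,t}\le\tfrac43\tilde x_{i,t}.$$

Claim 2 therefore applies to the pairs $(i,t)$, with $\beta=\Lambda\gamma$. It gives $\tilde x_t\approx_{\varepsilon/4}\hat x_t$, and $e^{\varepsilon/4}\le\lambda$.

*(d) Truncation.* It remains to show that $\min(K,\hat x_t)=x_t$, which we do by induction on $t$. For an unmodified row this holds because truncating the operands of sums and products of natural numbers does not change the truncated result. If row $i$ was modified, then $\omega_i$ exceeded $2K$. By (c), the original row satisfies $(A_t\hat x_{t-1}+c_t)_i>K$, so both sides equal $K$. ∎

A transition of the automaton has at most $2^{3d}$ outcomes. Their probabilities are dyadic rationals of $O(d\log K)$ bits, and they can be listed by following the three stages.

## 5. Model Checking Problem

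The known bound is the following.

**Theorem 1** ([NP11]). *Whether an SHSM $\mathcal M$ satisfies a graded-CTL formula $\varphi$ with grades at most $k$, where $k\ge2$, can be decided in time $|\mathcal M|\,2^{O(|\varphi|d\log k)}$.*

Like the algorithms of [AY01, NP11], ours treats the subformulas from the inside out and makes copies of the machines. We first describe the structure it maintains, then the steps that modify this structure, and then the treatment of each operator. Fix an $\varepsilon$-window, let $k\ge2$ bound all grades, and let $K$ be the power of two with $k\le K<2k$.

### Randomized copies

An *attribute* assigns to each call $\alpha$ two vectors $L^-(\alpha)\le L^+(\alpha)$, whose index set depends only on $M(\alpha)$. Attributes belong to the analysis, and the algorithm stores only estimates of them. We let $L$ denote the concatenation of all attributes introduced so far.

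An *annotation* consists of:

* a finite set of *copies* of each machine, with a distinguished *root* copy of $M_h$;
* for each copy $C$ and each box $b$ of its machine, a distribution $D_{C,b}$ on the copies of the expansion of $b$;
* for each copy $C$, an integer vector $\tilde L(C)$ of estimates.

Its *width* is the largest number of copies of a machine.

Let $C$ be a copy of $M(\alpha)$. The pair $(\alpha,C)$ is *bad* unless $L^-(\alpha)\le\tilde L(C)\le L^+(\alpha)$. Define

$$r(\alpha,C)=\begin{cases}1&\text{if }(\alpha,C)\text{ is bad},\\ \max_b\ \mathbb E_{C'\sim D_{C,b}}\,r(\alpha b,C')&\text{otherwise,}\end{cases}$$

where an empty maximum is $0$. The *risk* of the annotation is the value of $r$ at the empty call and the root copy.

The risk has a simple interpretation. In a *descent*, an adversary repeatedly picks a box, and chance then picks the next copy. By backward induction, the risk is the largest probability with which the adversary can reach a bad pair. Memory and additional random choices do not help the adversary. In particular, **if the risk is less than $1$, then the estimates at the root are within their bounds.**

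### Steps

Each step introduces one attribute by a rule, which is applied separately to the lower and to the upper vectors. Monotone always means coordinatewise nondecreasing.

A *local step* introduces $\Phi(L(\alpha))$, where $\Phi$ is monotone and depends only on $M(\alpha)$. We store $\Phi(\tilde L(C))$ in the copy $C$. This creates no new bad pair.

An *upward step* introduces an attribute defined by

$$U(\alpha)=\Phi\big(L(\alpha),(U(\alpha b))_b\big),$$

where $\Phi$ is again monotone and depends only on $M(\alpha)$. Put $Q=2h+1$ and $t_i=(i-\frac12)/Q$ for $1\le i\le Q$. We compute vectors $Y_C[1],\dots,Y_C[Q]$ for every copy $C$, starting with the copies of $M_1$.

For each box $b$, consider the random vector $Y_{C'}[I]$, where $C'\sim D_{C,b}$ and $I$ is independent and uniform in $\{1,\dots,Q\}$. Let $Z_b[i]$ be its coordinatewise $t_i$-quantile. Here the $t$-quantile of a variable $X$ is the least $y$ with $\Pr[X\le y]\ge t$. Set

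$$Y_C[i]=\Phi\big(\tilde L(C),(Z_b[i])_b\big).$$

The estimate stored in $C$ is $Y_C[h+1]$, which corresponds to $t_{h+1}=\frac12$.

The same index $i$ is used for all boxes. As a result, their failure probabilities combine by a maximum and not by a sum.

**Claim 4.** *An upward step preserves the width and multiplies the risk by at most $4$.*

*Proof.* Let $r$ refer to the annotation before the step. For $M(\alpha)=M_j$, put

$$s(\alpha,C)=r(\alpha,C)+\frac{j-1}{2Q}.$$

We prove by induction on $j$ that

$$t_i>s(\alpha,C)\ \Rightarrow\ Y_C[i]\ge U^-(\alpha),\qquad t_i<1-s(\alpha,C)\ \Rightarrow\ Y_C[i]\le U^+(\alpha).\tag{4}$$

Both implications are vacuous at a bad pair, so suppose that $(\alpha,C)$ is not bad. Fix a box $b$ and a coordinate. Let $X$, $u^-$ and $u^+$ be this coordinate of $Y_{C'}[I]$, $U^-(\alpha b)$ and $U^+(\alpha b)$.

For any $y\ge0$, the fraction of indices $i$ with $t_i\le y$ is at most $y+\frac1{2Q}$. The expansion of $b$ has index at most $j-1$, so the induction hypothesis gives

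$$\Pr[X<u^-]\ \le\ \mathbb E_{C'}\,s(\alpha b,C')+\frac1{2Q}\ \le\ s(\alpha,C).$$

By symmetry, $\Pr[X>u^+]\le s(\alpha,C)$. Hence the $t_i$-quantile of $X$ is at least $u^-$ when $t_i>s(\alpha,C)$, and at most $u^+$ when $t_i<1-s(\alpha,C)$. This holds for every box and every coordinate, so (4) follows from the monotonicity of $\Phi$.

If $r(\alpha,C)\le\frac14$, then $s(\alpha,C)<\frac12$, and by (4) the pair is not bad after the step. Let $r'$ refer to the new annotation. The inequality $r'\le4r$ is trivial at pairs with $r>\frac14$. At all other pairs it follows by backward induction from the recursion that defines $r$ and $r'$. ∎

The two remaining steps pass information downwards. Both introduce an attribute $x$ that is $0$ at the empty call. Vectors are padded with zeros to dimension $d$.

In a *bit step*, $x(\alpha b)=\Phi_b(L(\alpha),x(\alpha))\in\{0,1\}^d$ with $\Phi_b$ monotone. The new copies are the pairs $(C,\xi)$ with $\xi\in\{0,1\}^d$, and $\xi$ is the new estimate. The box $b$ leads to $(C',\Phi_b(\tilde L(C),\xi))$ with $C'\sim D_{C,b}$. The root has $\xi=0$.

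In a *counter step*, $x(\alpha b)=\min(K,A_b(\alpha)x(\alpha)+c_b(\alpha))$. The entries of $A_b$ and $c_b$ are coordinates of $L$ whose bounds and estimates lie in $\{0,\dots,K\}$. For this step we relax the bounds of the new attribute to $\lambda^{-1}x^-$ and $\lambda x^+$.

The new copies are the pairs $(C,\xi)$, where $\xi$ is a state of the automaton of Section 4, and the output of $\xi$ is the new estimate. The box $b$ draws $C'\sim D_{C,b}$ and independently advances $\xi$ by the update $(\tilde A_b(C),\tilde c_b(C))$. The root has the initial state of the automaton.

**Claim 5.** *A bit step does not increase the risk. A counter step increases it by at most $\rho$.*

*Proof.* A descent in the new annotation projects to a descent in the old one, in which the adversary makes additional random choices. So the projection meets a bad pair with probability at most the old risk. Suppose that it meets none.

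For a bit step, monotonicity keeps $\xi$ between $x^-$ and $x^+$ throughout the descent. For a counter step, monotonicity shows that the exact truncated result of the updates given to the automaton stays between $x^-$ and $x^+$. These updates are chosen adaptively, and there are fewer than $h$ of them. By Claim 3, the event that the output is ever wrong by more than a factor $\lambda$ has unconditional probability at most $\rho$. ∎

### The operators

The *label* of a subformula $\psi$ is the attribute that lists the truth values of $\psi^-$ and $\psi^+$ at $\alpha\cdot v$, for the vertices $v$ of $M(\alpha)$. It suffices to produce the entries for the nodes. One upward step then gives each box the entry of the initial node of its expansion.

**Propositions and connectives.** For a proposition $p$, a bit step records whether some box of the call is labeled with $p$, and a local step finishes. Conjunction is a local step. For negation we complement the estimates. The bounds are complemented and exchanged, so no new bad pair arises.

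**Next.** For $E^{>k'}\mathcal X\psi_1$, let $n_w(\alpha)$ be the number of edges $(w,v)$ such that $\alpha\cdot v\models\psi_1$. An upward step computes these numbers together with the bits

$$[\,n_z(\alpha b)+n_{(b,z)}(\alpha)>k'\,].$$

A bit step passes the bits of $b$ to the call $\alpha b$. A node $u$ satisfies the formula iff $n_u>k'$, or $u$ is an exit whose bit is $1$.

**Sums over paths.** The remaining operators have a common form. Call a position *open* if it is auxiliary or satisfies $\psi_1$. Given weights $g\in\mathbb N$ on the positions, define

$$f(\alpha,w)=\sum_\pi g(\mathrm{last}(\pi)),$$

where $\pi$ ranges over the finite paths of $H$ from $(\alpha,w)$ that are open except possibly at their last position. We compute in $\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$.

Let $c_w(\alpha)$ be the part of this sum that comes from paths inside the region of $\alpha$. For an exit $z$, let $a_{w,z}(\alpha)$ be the number of entirely open paths from $(\alpha,w)$ to $(\alpha,z)$ inside the region. Cutting each path where it first leaves the region gives

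$$f(\alpha,w)=c_w(\alpha)+\sum_za_{w,z}(\alpha)\,x_z(\alpha),\qquad x_z(\alpha b)=f(\alpha,(b,z)),\tag{5}$$

with $x=0$ at the empty call. In particular, $x(\alpha b)$ is an affine function of $x(\alpha)$.

Let $o_w=[(\alpha,w)\text{ is open}]$ and $g_w=g(\alpha,w)$. For each box $b$, introduce unknowns $a_{b,z}$ and $c_b$ for the corresponding sums from $\alpha\cdot b$. Decomposing paths into edges of $M(\alpha)$ and visits to the regions of the calls $\alpha b$ shows that $a(\alpha)$ and $c(\alpha)$ form the least solution of

$$\begin{aligned}
a_{w,z}&=o_w\Big([w=z]+\sum_{(w,v)}a_{v,z}\Big),&\quad a_{b,z}&=\sum_{z'}a_{in,z'}(\alpha b)\,a_{(b,z'),z},\\
c_w&=g_w+o_w\sum_{(w,v)}c_v,&\quad c_b&=c_{in}(\alpha b)+\sum_{z'}a_{in,z'}(\alpha b)\,c_{(b,z')}.
\end{aligned}\tag{6}$$

The sums over $(w,v)$ range over the edges leaving $w$.

For arbitrary nonnegative integer coefficients, the least solution of (6) is monotone in those coefficients. Its truncation at $K$, or at $1$, depends only on their truncations. So the truncated values of $a$ and $c$ are obtained by an upward step.

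The system can be solved with $O(d^2|M(\alpha)|)$ arithmetic operations. Set to $0$, and remove, the unknowns from which no nonzero constant is reachable through nonzero coefficients. Among the others, those that can reach a cycle are infinite. Evaluate the rest in topological order.

**Until and globally with grade $0$.** Here we follow the summaries of [AY01]. For $E\psi_1\mathcal U\psi_2$, let $g$ be $1$ at the states satisfying $\psi_2$ and $0$ elsewhere, and truncate at $1$. An upward step gives $a$ and $c$. By (5), a bit step gives $x$ and a local step gives the label.

For $E\mathcal G\psi_1$, let $f$ be the bit saying that an infinite open path exists, and let $c_w$ say that one exists inside the region. Then (5) holds in Boolean arithmetic, and $c$ is the greatest Boolean solution of its equations in (6) with $g=0$. This solution is also monotone in the coefficients and is found by graph search. The same three steps apply.

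**Counting quantifiers.** By (2), it is enough to treat $\psi=E^{>k_i}\theta$ with $\theta=\psi_1\mathcal U\psi_2$. The repeated subformula in (2) is processed only once.

First process $E\theta$. Regard the auxiliary positions as satisfying $\psi_1$ but not $\psi_2$. Then $N_\theta$ at a state is the same in $H$ as in $\mathcal M^F$. Take for $g$ the weights of Claim 1 in $H$, so that $f=(N_\theta-1)^+$.

These weights come from a local step. They are monotone in the label of $\psi_1$, the label of $E\theta$, and the bits $x_z$ computed for $E\theta$, which describe the auxiliary successors of the exits.

An upward step now gives $a$ and $c$, truncated at $K$, and a counter step gives $x$. In each copy, compute for every node $u$ the number

$$\tilde f=\tilde c_u+\sum_z\tilde a_{u,z}\,\tilde x_z,$$

and label $u$ with TRUE iff $\lambda\tilde f\ge\overline k_i$.

This labeling creates no new bad pair. Let $f^-$ and $f^+$ be the values of $f(\alpha,u)$ for the strong and the weak versions of $\psi_1,\psi_2$. At a pair that is not bad, (5) gives

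$$\lambda^{-1}\min(K,f^-)\le\tilde f\le\lambda f^+.$$

If $\psi^-$ holds, then $f^-\ge\overline k_i$, and the label is TRUE. If the label is TRUE, then

$$f^+\ge\overline k_i/\lambda^2>\overline k_i/(1+\varepsilon)\ge\underline k_i-1.$$

Thus $f^+\ge\underline k_i$, and $\psi^+$ holds.

We are ready for the first main result. Recall the bound $T$ from (1).

**Theorem 2.** *Given an SHSM $\mathcal M$, a graded-CTL formula $\varphi$ with $m\ge1$ counting quantifiers, and an $\varepsilon$-window with $0<\varepsilon\le1$, a deterministic algorithm runs in time $T(\varepsilon)$ and returns TRUE if $\mathcal M\models\varphi^-$ and FALSE if $\mathcal M\not\models\varphi^+$. In particular, its answer is the correct one for $\varphi[\mathbf k]$, for some $\mathbf k$ in the window.*

*Proof.* We may assume that $1/\varepsilon$ is a power of two. Start with one copy of each machine and no attributes, so that the risk is $0$. Process the subformulas as described above, with $\rho=4^{-7|\varphi|}$, and return the label of $\varphi$ at the initial node of the root copy.

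Each subformula takes at most six upward steps and two bit steps, and there are $m$ counter steps in all. By Claims 4 and 5, the final risk is at most $4^{6|\varphi|}m\rho<1$. So the root pair is not bad, which proves correctness.

By Claim 3, the width never exceeds

$$W=2^{2|\varphi|d}\cdot\big(|\varphi|\,d\,\log k\cdot\log(2h)/\varepsilon\big)^{O(md)}.$$

All stored numbers, including the probabilities, have $O(md\log k+\log|\mathcal M|)$ bits.

An upward step reads at most $d+1$ coordinates from each box. For each copy, box and such coordinate, it sorts at most $WQ$ weighted values and obtains all quantiles in one scan. It also evaluates $\Phi$ exactly $Q$ times per copy. A bit or counter step lists one distribution for each copy and box. Since $Q=2h+1$, the total time is

$$h\,|\mathcal M|\cdot(W\log|\mathcal M|)^{O(1)}.$$

Finally, $h\le|\mathcal M|$, and $(\ln n)^c\le c!\,n\le c^c\,n$ for all integers $n,c\ge1$. Applying this with $n=|\mathcal M|$ and $c=O(md)$, and using $m\le|\varphi|$, gives (1). ∎

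We now turn to exact answers. For given $\mathcal M$ and $\varphi$, call $\mathbf k$ *$\varepsilon$-stable* if the truth of $\mathcal M\models\varphi[\mathbf k']$ is the same for all vectors $\mathbf k'$ of positive integers with $|k_i'-k_i|\le\varepsilon k_i$. The second main result shows that stable grades are easy, and that almost all grades are stable.

**Theorem 3.** *There is a deterministic algorithm that correctly decides $\mathcal M\models\varphi[\mathbf k]$ for all SHSMs, formulas and grades, and has the following properties for $m\ge1$ and $\varepsilon,\delta,\tau\in(0,1]$.*

1. *If $\mathbf k$ is $\varepsilon$-stable, it runs in time $T(\varepsilon)$.*
2. *Let $I_1,\dots,I_m\subseteq\{1,\dots,k\}$ be intervals with $|I_i|\ge\tau\max I_i$. For every $\mathcal M$ and $\varphi$, it runs in time $T(\delta\tau)$ on all but a fraction $\delta$ of the vectors in $I_1\times\dots\times I_m$.*

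The case $I_i=\{1,\dots,k\}$ and $\tau=1$ is the result stated in the introduction. A small $\tau$ describes grades chosen by an adversary and then slightly perturbed.

*Proof.* For $\varepsilon=\frac12,\frac14,\dots$, run the algorithm of Theorem 2 on two windows. The first uses the interval $[k_i,\lfloor(1+\varepsilon)k_i\rfloor]$ for the positive quantifiers and $[\lceil(1-\varepsilon)k_i\rceil,k_i]$ for the negative ones. The second makes the opposite choices. Both are $\varepsilon$-windows.

In the first window $\varphi^+=\varphi[\mathbf k]$, so the answer TRUE is conclusive. In the second $\varphi^-=\varphi[\mathbf k]$, so the answer FALSE is conclusive. We stop at the first conclusive answer.

If $\mathbf k$ is $\varepsilon$-stable, both runs return the true answer, and so one of them is conclusive. Stability is preserved when $\varepsilon$ decreases, and every vector is $\varepsilon$-stable for $\varepsilon<1/k$. This proves termination and item 1.

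For item 2, let $\chi(\mathbf k)=[\mathcal M\models\varphi[\mathbf k]]$. Extend $\chi$ to $\mathbb Z^m$ by replacing entries below $1$ with $1$. Put $\Delta_i=\pm\lfloor\varepsilon\max I_i\rfloor$, with the sign of the $i$-th quantifier. By monotonicity, the difference $\chi(\mathbf k-\Delta)-\chi(\mathbf k+\Delta)$ is nonnegative, and it equals $1$ at every $\mathbf k\in\prod_i I_i$ that is not $\varepsilon$-stable.

For uniformly distributed $\mathbf k$, the expectation of this difference is at most the total variation distance between $\mathbf k-\Delta$ and $\mathbf k+\Delta$. That distance is at most

$$\sum_i\frac{2|\Delta_i|}{|I_i|}\le\frac{2m\varepsilon}{\tau}.$$

Take $\varepsilon=\delta\tau/(2m)$ and apply item 1. The factor $2m$ is absorbed in (1). ∎

## 6. Lower Bounds

We first show that the exceptional grades in Theorem 3 cannot be eliminated unless P = NP. The reduction is close to the one used in [MSW13] for paths with two budgets.

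**Theorem 4.** *For single-exit HSMs and binary grades $k_1,k_2$, it is NP-hard to check*

$$E\mathcal F\big(\mathit{bottom}\wedge E^{>k_1}\mathcal Fp_1\wedge E^{>k_2}\mathcal Fp_2\big).$$

*Proof.* Take a Subset Sum instance with positive integers $s_1,\dots,s_n$, total $S$ and target $0<t<S$. After doubling all numbers, we have $t\ge2$ and $S-t\ge2$.

In $M_1$, the initial node is labeled *bottom* and has an edge to the exit. In $M_{j+1}$, the initial node has edges to two boxes $b_1,b_2$, both expanding into $M_j$. The port $(b_i,z)$ has one edge to the exit and one into an acyclic graph with exactly $s_j$ paths to a final node. This node is labeled $p_i$ and has only a self-loop. Repeated doubling gives such a graph with $O(\log s_j)$ nodes. The exit of the top machine also has a self-loop.

The states labeled *bottom* are all reachable, and they correspond to the ordered partitions of the numbers into two parts. At such a state, $N_{\mathcal Fp_i}$ is the sum of part $i$. With $k_1=t-1$ and $k_2=S-t-1$, the formula holds iff the first part can have sum exactly $t$. ∎

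A variant explains why we use distributions over copies. Take $nm$ levels of this kind, with $n\ge3m$ divisible by $3$. At level $(t,i)$, let the first box contribute one path to $p_i$ and the second none. Suppose that each box of a copy expands into a single copy, and that the labels of all $m$ formulas $E^{>k_i}\mathcal Fp_i$ respect the window $[n/3,2n/3]$.

The copies then form a read-once branching program that estimates $m$ parallel counts within $n/3$. By [W24, Theorem 1.7], such a program has width $n^{\Omega(m)}$. An ordinary labeled HSM therefore cannot achieve the bound (1).

Finally we consider the factor $(\log k)^{O(md)}$. Under ETH, the existence of a $\kappa$-clique in a graph with $n$ vertices cannot be decided in time $F(\kappa)\,n^{o(\kappa)}$ for any computable $F$ [CHKX06]. The same reduction excludes bounded-error algorithms under randomized ETH.

**Theorem 5.** *Consider time bounds of the form $F(|\varphi|,d)\cdot|\mathcal M|^{O(1)}\cdot(\log k)^{o(md)}$, with $F$ computable.*

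1. *Under ETH, no deterministic algorithm meets the guarantee of Theorem 2 within such a bound, even for $\varepsilon=1$.*
2. *Under randomized ETH, no exact algorithm runs within such a bound on half of the vectors in $\{1,\dots,k\}^m$, for all $\mathcal M$, $\varphi$ and $k$.*

*Both statements hold for HSMs, and under either of the restrictions $d=1$ and $m=1$.*

*Proof.* Take a graph on $\{1,\dots,n\}$ with at least one edge, and let $\kappa\ge2$. Choose any $m,d$ with $md=2\kappa$, and put $B=4m$. We call the pairs $(i,z)\in\{1,\dots,m\}\times\{1,\dots,d\}$ *counters*, and name them $c_1,\bar c_1,\dots,c_\kappa,\bar c_\kappa$.

Every machine has $d$ exits, each labeled with all of $q_1,\dots,q_m$. The exits of the top machine lead to a node labeled only with $p$, which has a self-loop. The other exits have no edges inside their own machine.

Each box $b$ is given an *exponent* $e_b(i,z)\in\{0,\dots,n\}$ for every counter. We connect the port $(b,z)$ to exit $z$ of the enclosing machine by a chain of diamonds, of which $e_b(i,z)$ have type $i$. A diamond of type $i$ has $B$ parallel middle nodes. One of them carries all of $q_1,\dots,q_m$, as do the junctions of the chain, and the others carry only $q_i$. Consequently, at exit $z$ of a call $\alpha$,

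$$N_{q_i\mathcal Up}=B^{\sum_{b\in\alpha}e_b(i,z)}.$$

From the top down, the machines are as follows. The boxes of each machine expand into the next one.

* There are $\kappa$ *choice machines*. In the $j$-th, the initial node leads to one box for each $a\in\{1,\dots,n\}$. This box has exponent $a$ on $c_j$, exponent $n-a$ on $\bar c_j$, and $0$ elsewhere.
* In the *check machine*, the initial node is labeled *check* and leads to one node for each pair $j<j'$. This node leads to one box for each ordered pair $(a,a')$ of adjacent vertices. The box has exponents $n-a,\ a,\ n-a',\ a'$ on $c_j,\bar c_j,c_{j'},\bar c_{j'}$ respectively, and $n$ elsewhere.
* In the *bottom machine*, the initial node has an edge to each exit.

The HSM has size $(\kappa n)^{O(1)}$. Consider the formula

$$\varphi[\mathbf k]=E\mathcal F\Big(\mathit{check}\wedge A\mathcal X\,E\mathcal X\,A\mathcal X\bigwedge_{i=1}^mE^{>k_i}q_i\,\mathcal Up\Big),\qquad B^{n-1}\le k_i<B^n.$$

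Its innermost $A\mathcal X$ says that every counter has total exponent at least $n$. Suppose that the choice machines select $a_1,\dots,a_\kappa$. A check box for $(j,j')$ and $(a,a')$ passes this test on $c_j$ iff $a_j\ge a$, and on $\bar c_j$ iff $a_j\le a$. The same holds for $j'$, and all other counters pass automatically. So the box passes iff $(a,a')=(a_j,a_{j'})$.

Hence, for every $\mathbf k$ in the displayed range, $\mathcal M\models\varphi[\mathbf k]$ iff the graph has a $\kappa$-clique. This range is a $1$-window. We have $|\varphi|=O(\kappa)$, and $\log k=O(n\log\kappa)$ for $k=B^n-1$. An algorithm as in item 1 would therefore decide Clique in time $F'(\kappa)\,n^{o(\kappa)}$.

The window contains a fraction at least $1-m/B=\frac34$ of $\{1,\dots,k\}^m$. An algorithm as in item 2 would thus finish within its bound on at least a quarter of the window. Running it on a constant number of random vectors of the window gives a bounded-error algorithm for Clique with the same running time. ∎

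## 7. Conclusions

We have shown in what sense large grades are harmless for hierarchical machines. They make exact model checking NP-hard, even with one exit and a formula of fixed shape. However, for fixed $|\varphi|$ and $d$, superpolynomial time is needed only for grades very close to a point where the answer changes, and on every machine such grades are rare. For the remaining grades the dependence on $k$ is $(\log k)^{O(md)}$, with a cubic dependence on the machine. Under randomized ETH, the order of this exponent is optimal among algorithms with a fixed polynomial dependence on the machine.

Our results concern the decision problem and are asymptotic. For small grades the algorithm of [NP11] remains preferable. Three questions are left open: whether the dependence on $|\mathcal M|$ can be made linear, whether test paths can be extracted from an annotation at a comparable cost per step, and whether a similar bound holds for recursive machines, where descents have unbounded length.
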